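# Continuous Polyhedral Friction Cones: Sharp Edge Counts and a Convex Hairy Ball Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $L^1$ grasp quality is usually evaluated after replacing each friction cone by a polyhedral cone with $l$ edges. Pokorny and Kragic observed that the hairy ball theorem forbids a continuous choice of such an edge. We ask how much accuracy must be given up to restore continuity. Let $l\geq5$, and consider inner approximations that depend only on the contact normal, applied to grasps with at least three contacts. The best continuous quality measure retains exactly the fraction $\cos\frac{\pi}{l-1}$ of the friction coefficient, against $\cos\frac{\pi}{l}$ for the usual discontinuous one. The optimum is $\cos\frac{\pi}{l-2}$ if the edges must lie on the true cone, and also if each generator must vary continuously. The last bound rests on a convex form of the hairy ball theorem: for any $l\geq5$ continuous tangent vector fields on the 2-sphere, there is a point where their convex hull has at most $l-2$ vertices. We determine all oriented plane bundles over closed oriented surfaces for which the analogous statement fails. Among tangent bundles, the exceptions are the torus and, for $l=5$ only, the surfaces of genus $4,7,10,\dots$**

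## I. INTRODUCTION

Gradient based grasp synthesis needs an objective that varies continuously with the grasp. The exact quality measure $Q$ of Ferrari and Canny [1] has this property. In practice, however, one computes an approximation $Q_l^-$ from regular polyhedral cones with $l$ edges. Pokorny and Kragic [2] proved that an edge on the boundary of the friction cone cannot be chosen continuously for all contact normals, and they exhibited a jump of $Q_3^-$ for one choice of tangent frames. They concluded that polyhedral cones cannot give a continuous approximation of the wrench hull.

Their theorem leaves some room, since edges may merge, exchange roles, or withdraw into the cone when they are not needed. This suggests a quantitative question: *how many edges does continuity cost?* The answer matters because typical implementations use only six to eight edges [2]. We obtain the following results, where the first three concern cones that depend only on the normal.

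- On grasps with three or more contacts, the approximate quality is continuous exactly when the cones are. As a consequence, no choice of frames makes $Q_l^-$ continuous, for any $l$.
- For $l\geq4$, continuity costs exactly one edge. We give an optimal rule that takes $O(l)$ operations per contact.
- For $l\geq5$, the cost is exactly two edges if the edges must lie on the true cone, if the generators must be individually continuous, or both.
- For $l\geq4$, an oriented plane bundle with Euler number $\kappa\neq0$ over a closed oriented surface of genus $\gamma$ has $l$ continuous sections whose hull always has at least $l-1$ vertices if and only if
$$(l-2)!\ \text{ divides }\ \kappa\qquad\text{and}\qquad|\kappa|\,(l^2-5l+2)\leq4\gamma-4 .$$
This also settles the case of cones that depend on the contact point of a smooth object.

Section II fixes notation and discusses earlier work. Section III contains the results and their proofs. Section IV gives an explicit rule and numerical values, and Section V lists remaining questions.

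## II. BACKGROUND AND RELATED WORK

We follow the notation of [2]. A grasp $g=(c_1,\dots,c_m,n_1,\dots,n_m,z)$ consists of contacts $c_i\in\mathbb R^3$, inward unit normals $n_i\in\mathbb S^2$ and a centre of mass $z$. A force $f$ at $c$ produces the wrench $w_{c,z}(f)=(f,(c-z)\times f)$. Given compact convex sets $D_i$ of forces at the contacts, put $S=\mathrm{Conv}\bigcup_iw_{c_i,z}(D_i)$. The *quality* is
$$\max\Big(0,\ \min_{\|u\|=1}h_S(u)\Big),\tag{1}$$
where $h_S$ is the support function. It is positive exactly when $0\in\mathrm{Int}\,S$. It is continuous in $z$, the $c_i$ and the $D_i$, with sets compared in the Hausdorff metric. Taking for $D_i$ the disc of radius $\nu$ about $n_i$ in the plane $n_i+n_i^\perp$ gives the exact quality $Q^{(\nu)}$ for friction coefficient $\nu$. The true coefficient $\mu>0$ is fixed throughout.

### Rules for choosing polyhedral cones

Let $E$ be an oriented Euclidean plane bundle over a closed connected oriented surface $M$ of genus $\gamma$. We view its fibres $E_x$ as complex lines and write $B_x$, or simply $B$, for their closed unit discs. Such bundles are classified by their Euler number $\kappa$, which is the total index of the zeros of a section. The power $E^{\otimes k}$ has Euler number $k\kappa$.

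An *$l$-edge rule* assigns to each $x\in M$ a convex polygon $P(x)\subset B_x$ with at most $l$ vertices, in such a way that the *accuracy*
$$\rho(P)=\max\{\rho:\ \rho B_x\subset P(x)\text{ for all }x\}$$
is positive. We call the rule

- *continuous* if $P(x)$ is continuous in the Hausdorff metric;
- *inscribed* if all vertices of $P(x)$ are unit vectors;
- *labelled* if $P=\mathrm{Conv}\{v_1,\dots,v_l\}$ for continuous sections $v_i$ of $E$.

Labelled rules are continuous. They are what is needed by methods that differentiate individual wrench generators, such as [3], [4].

A *normal rule* is a rule for $M=\mathbb S^2$ and $E_n=n^\perp$, where $\kappa=2$. It defines a quality $Q_P$ by taking $D_i=n_i+\mu P(n_i)$ in (1). Inscribed regular $l$-gons give $Q_P=Q_l^-$. A *surface rule* is a rule for the tangent bundle of the smooth boundary of an object, where $\kappa=2-2\gamma$.

For $k\geq3$, let $\rho_k=\cos\frac\pi k$ and let $R_k$ be the set of $k$-th roots of unity. The *gaps* of a finite family on the circle are the angles between consecutive points. We use two elementary facts.

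**(F1)** If points on the unit circle have all gaps at most $2\pi/k$, their hull contains $\rho_kB$.

**(F2)** If $\rho B\subset P\subset B$ and $P$ has at most $k$ vertices, then $\rho\leq\rho_k$.

For (F2), evaluate $h_P$ on the bisector of the largest angle between consecutive vertices.

### Earlier work

The closest result is [2, Thm. 3.3], which states that no $v_i$ in a labelled normal rule can have unit length everywhere. Obstructions for a fixed number of unordered directions are standard in the theory of direction fields [5], [6], and Lemma 3.3(a) below is that argument.

Tuffley [7] showed that the subsets of a circle with $l-1$ or $l$ elements form a space homotopy equivalent to a torus knot complement, and that its fundamental group dies once $l-2$ elements are allowed. This is the topology behind the inscribed, unlabelled case. We give a direct proof of the obstruction, and our construction adds control of the accuracy and the labels. Its last step adapts the dunce cap relation for subsets of the circle described in [7].

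Computing Euler numbers from cyclic orders in the fibres is also an established idea, see [8], [9] and the references there. Our inequality is of Milnor–Wood type [10], although it involves no flat structure. To our knowledge, neither the optimal accuracies nor Theorem 3.8 has appeared before.

We use Kneser's inequality [11] in the following form. If $M\to\Sigma$ is a map of degree $d\neq0$ between closed connected oriented surfaces and $\chi(\Sigma)<0$, then $\chi(M)\leq|d|\,\chi(\Sigma)$.

## III. THEORETICAL CONTRIBUTIONS

### From cones to grasp quality

We first show that accuracy and continuity of a normal rule can be read off from $Q_P$. The tool is a grasp that tests a single force direction.

**Lemma 3.1.** *Let $d,t\in\mathbb R^3$ be orthonormal, and put $c_1=z=0$, $c_2=d+\varepsilon t$ and $c_3=d-\varepsilon t$. Let $D_1=n+\mu P_1$ and $D_2=D_3=-d+\mu P_2$, where $P_1\subset n^\perp$ and $P_2\subset d^\perp$ are compact and convex with $0$ in their relative interiors. Let $K$ be the cone generated by $D_1$.*

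*(a) If $d\in\mathrm{Int}\,K$, the quality is positive for all $\varepsilon>0$.*

*(b) If $d\notin K$, the quality is zero for all small $\varepsilon>0$.*

*Proof.* (a) The contacts are not collinear, so the map $(f_1,f_2,f_3)\mapsto\sum_iw_{c_i,0}(f_i)$ is onto $\mathbb R^6$. It sends $(d,-d/2,-d/2)$, an interior point of the product of the three cones, to $0$. Hence $S$ positively spans $\mathbb R^6$.

(b) Choose $a$ with $\langle a,d\rangle>0$ and $\langle a,f\rangle\leq0$ for $f\in K$. Put $b=a\times d$, so that $a+b\times d=\langle a,d\rangle d$. We have $\langle w_{c,0}(f),(a,b)\rangle=\langle f,a+b\times c\rangle$. This is at most $0$ at the first contact. At the other two it equals $-\langle a,d\rangle+O(\varepsilon)$, uniformly in $f\in D_2$. Thus $h_S(a,b)\leq0$ for small $\varepsilon$. $\square$

**Proposition 3.2.** *Let $P$ be a normal rule, and consider grasps with a fixed number $m\geq3$ of contacts.*

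*(a) We have $Q^{(\rho(P)\mu)}\leq Q_P\leq Q^{(\mu)}$. For every $\rho>\rho(P)$, some grasp has $Q^{(\rho\mu)}>0$ and $Q_P=0$.*

*(b) $Q_P$ is continuous if and only if $P$ is continuous.*

*Proof.* Further contacts on the segment $[c_2,c_3]$ with normal $-d$ do not change $S$, so Lemma 3.1 applies for every $m\geq3$.

(a) The inequalities follow from inclusion of the force sets. If $\rho>\rho(P)$, there are $n$ and $y\in n^\perp\setminus P(n)$ with $\|y\|<\rho$. Apply the lemma to both force models, with $d$ the unit vector along $n+\mu y$.

(b) Continuity of $P$ implies that of $Q_P$. Suppose that $P$ is discontinuous at $n$. By Blaschke's selection theorem there are $n^{(j)}\to n$ with $P(n^{(j)})\to P'\neq P(n)$. Both $P'$ and $P(n)$ are convex bodies in $n^\perp$ containing $\rho(P)B_n$. Hence some $y$ is relatively interior to one of them and outside the other.

Take $d$ along $n+\mu y$ and $\varepsilon$ small. Let $g$ be the grasp of the lemma, and let $g_j$ be the same grasp with first normal $n^{(j)}$. Then $Q_P(g_j)$ converges to the quality computed with $P'$ at the first contact. Exactly one of this limit and $Q_P(g)$ is zero. $\square$

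Thus $\rho(P)$ is exactly the fraction of the friction coefficient that $Q_P$ is guaranteed to retain.

### Obstructions for unlabelled edges

**Lemma 3.3.** *Let $\kappa\neq0$ and let $P$ be a continuous $l$-edge rule.*

*(a) Some $P(x)$ has at most $l-1$ vertices.*

*(b) If $P$ is inscribed and $l\geq4$, some $P(x)$ has at most $l-2$ vertices.*

*Proof.* When convex polygons converge to a polygon, every vertex of the limit is a limit of vertices.

(a) If there are always $l$ vertices, the vertex set therefore varies continuously. The product of the vertices is then a nowhere zero section of $E^{\otimes l}$, which forces $\kappa=0$.

(b) Suppose that there are always $l-1$ or $l$ vertices. Since they lie on the unit circle, limits of vertices are vertices, and the vertex set is again continuous. Near a point with $l-1$ vertices it consists of $l-1$ small clusters, of which at most one is a pair.

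List the gaps, adding one zero gap where there are only $l-1$ vertices. The two smallest gaps $\delta_1\leq\delta_2$ are continuous, and $\delta_2>0$. So the open sets $A=\{\delta_1>0\}$ and $W=\{\delta_1<\delta_2\}$ cover $M$.

On $A$, let $b$ be the product of the $l$ vertices. On $A\cap W$, replace the two ends of the shortest gap by the midpoint $p$ of that arc. On $W\setminus A$, leave the vertices unchanged. This gives a continuously varying set of $l-1$ distinct unit vectors on $W$. Let $a$ be their product.

On $A\cap W$ we have $b=ap$ and $a=p^{l-1}e^{i\Theta}$. Here $\Theta$ is the sum of the counterclockwise angles in $(0,2\pi)$ from $p$ to the other $l-2$ points, which is a continuous real function. Hence $a^l=b^{l-1}e^{i\Theta}$.

Let $\eta_A,\eta_W$ be a partition of unity subordinate to the cover. The sections $b^{l-1}e^{i\eta_W\Theta}$ on $A$ and $a^le^{-i\eta_A\Theta}$ on $W$, with exponents extended by zero, agree on $A\cap W$. They form a nowhere zero section of $E^{\otimes l(l-1)}$, so $\kappa=0$. $\square$

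By part (a) and Proposition 3.2, $Q_l^-$ is discontinuous for all $l,m\geq3$, however the frames are assigned to the normals.

### Constructions with spare edges

Let $Z$ be a rotation invariant set of polygons in $\mathbb C$, or of $l$-tuples in $\mathbb C$. The *rotation loop* of $y\in Z$ is $t\mapsto e^{it}y$ for $0\leq t\leq2\pi$. A *frame* is a local unit section of $E$, and it identifies the fibres with $\mathbb C$.

**Lemma 3.4.** *Suppose that the rotation loop of $y$ is null-homotopic in $Z$. Fix an embedded closed disc in $M$ and a frame on the complement of its interior. Then $E$ carries a continuous field of elements of $Z$ that equals $y$ in this frame outside the disc.*

*Proof.* Choose a second frame on the disc. In that frame, the prescribed boundary values form a loop homotopic to a power of the rotation loop. They therefore extend over the disc. $\square$

A frame as in the lemma always exists, because the complement of an open disc deformation retracts to a graph.

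**Lemma 3.5.** *For $l\geq4$, every $E$ has a continuous $l$-edge rule with accuracy at least $\rho_{l-1}$.*

*Proof.* Let $Z$ consist of the polygons between $\rho_{l-1}B$ and $B$ with at most $l$ vertices. For $\varphi\in[0,2\pi]$, let $\alpha_1(\varphi)\leq\dots\leq\alpha_l(\varphi)$ be the sorted list of the numbers $\varphi$ and $2\pi j/(l-1)$, $1\leq j\leq l-1$. Put $\alpha_{l+1}=\alpha_1+2\pi$. Consecutive terms differ by at most $2\pi/(l-1)$, and $\alpha_j(2\pi)=\alpha_{j+1}(0)$.

The increasing sequence $(\varphi+2\pi j)/l$ has the same two properties, and hence so does
$$(1-s)\,\alpha_j(\varphi)+s\,\frac{\varphi+2\pi j}{l},\qquad0\leq s\leq1.\tag{2}$$
By (F1), the inscribed polygons with these angles form a free homotopy of loops in $Z$. At $s=0$ the loop is $\mathrm{Conv}(R_{l-1}\cup\{e^{i\varphi}\})$, which contracts in $Z$ when the last point is scaled to $0$. At $s=1$ the loop turns $\mathrm{Conv}\,R_l$ through $2\pi/l$, and its $l$-th power is the rotation loop. Now apply Lemma 3.4. $\square$

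**Lemma 3.6.** *For $l\geq5$, every $E$ has an $l$-edge rule that is both labelled and inscribed, with accuracy at least $\rho_{l-2}$.*

*Proof.* Put $k=l-2$. Let $Z$ consist of the tuples in $B^l$ whose hull is inscribed and contains $\rho_kB$. By Lemma 3.4, it suffices to contract the rotation loop $\lambda$ of the labelled regular $l$-gon in $Z$.

Let $T\subset(\mathbb S^1)^l$ consist of the tuples with at least $k$ distinct entries. Its complement is a finite union of subtori of codimension three. By general position, $T$ is path connected and inclusion gives $\pi_1(T)\cong\mathbb Z^l$.

We define a map $r:T\to Z$. Keep the first entry and the weak cyclic order, and replace the gaps $\delta_1,\dots,\delta_l\geq0$ by
$$\delta_j'=\min(s\delta_j,\ 2\pi/k),$$
where $s\geq1$ is chosen so that $\sum_j\delta'_j=2\pi$. If $\delta^*>0$ is the $k$-th largest gap, such an $s$ exists in $[1,2\pi/(k\delta^*)]$ by the intermediate value theorem. Each term is monotone in $s$, so all admissible $s$ give the same $\delta'$. This uniqueness and the local bound on $s$ show that $\delta'$ is continuous in $\delta$. Zero gaps remain zero, so the result does not depend on how ties are ordered. Thus $r$ is continuous. It maps into $Z$ by (F1), and it fixes every tuple whose gaps are at most $2\pi/k$.

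For each label $i$, choose a label $j\neq i$ and place the remaining $k$ labels at $R_k$. Let $\lambda_i$ be the loop with $(y_j,y_i)=(1,e^{it})$. After being joined to the base point, the loops $\lambda_1,\dots,\lambda_l$ form the standard basis of $\pi_1(T)$, and $\lambda$ is their product. The map $r$ fixes $\lambda$ and all $\lambda_i$. It therefore suffices to contract each $\lambda_i$ in $Z$.

Keep the $k$ labels at $R_k$. On the torus $|y_j|=|y_i|=1$, which lies in $Z$, the diagonal loop $(e^{it},e^{it})$ is homotopic to the product of $(e^{it},1)$ and $\lambda_i$. It is also homotopic to $(e^{it},1)$ alone, through the based loops
$$(y_j,y_i)=\big(e^{it},\ (1-s)e^{it}+s\big),\qquad0\leq s\leq1 .$$
These stay in $Z$, because $y_i$ lies on the segment from $y_j$ to $1\in R_k$ and does not affect the hull. Cancelling $(e^{it},1)$ shows that $\lambda_i$ is null-homotopic. $\square$

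This is consistent with [2, Thm. 3.3], since a generator enters the interior of the disc while it is not a vertex.

### A surface of cyclic orders

It remains to decide whether one spare edge can suffice for a labelled rule. The answer is governed by a surface $\Sigma_l$, which we define for $l\geq4$.

The letter $\sigma$ will denote an oriented cyclic order of $\{1,\dots,l\}$, and $\tau$ an oriented cyclic order of all labels but one. We write $\sigma\setminus k$ for $\sigma$ with $k$ deleted. If $\tau$ omits $k$, we write $\tau^j$ for $\tau$ with $j$ replaced by $k$.

Let $\Sigma_l$ be the simplicial complex whose vertices are all $\sigma$ and all $\tau$, with an oriented triangle
$$[\sigma\setminus k,\ \sigma\setminus j,\ \sigma]$$
whenever $k$ immediately follows $j$ in $\sigma$.

**Lemma 3.7.** *$\Sigma_l$ is a closed connected oriented surface with*
$$\chi(\Sigma_l)=-\tfrac12\,(l-2)!\,(l^2-5l+2).$$

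*Proof.* The link of $\sigma$ is the cycle of the $l$ vertices $\sigma\setminus k$, directed against the order $\sigma$.

Let $\tau$ omit $k$. Its link alternates between the $l-1$ substitutions $\tau^j$ and the $l-1$ orders obtained by inserting $k$ into $\tau$. For each $j$, the directed edges of the link run from "$k$ just before $j$" to $\tau^j$, and from $\tau^j$ to "$k$ just after $j$".

Every link is thus a directed cycle, so $\Sigma_l$ is a closed oriented surface. It is connected because adjacent transpositions connect all cyclic orders. It has $l!$ triangles, $3\,l!/2$ edges and $(l-1)!+l\,(l-2)!$ vertices, which gives the formula. $\square$

The description of the link provides a *standard chart* at each $\tau$. Assign the points of $R_{l-1}$ to the labels $j$ of $\tau$, counterclockwise in the order $\tau$, and call them $\omega_j$. Map the link homeomorphically to the unit circle, sending $\tau^j$ to $\omega_j$ and each insertion $\sigma$ to the midpoint of the corresponding closed arc $I_\sigma$ between consecutive roots. Coning gives an orientation preserving homeomorphism from the closed star of $\tau$ to the unit disc.

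### A convex hairy ball theorem

**Theorem 3.8.** *For $l\geq4$, the following are equivalent.*

1. *$E$ has continuous sections $v_1,\dots,v_l$ whose convex hull has at least $l-1$ vertices at every point.*
2. *There is a continuous map $\Psi:M\to\Sigma_l$ with $\kappa=(l-2)!\,\deg\Psi$.*
3. *$E$ has a labelled $l$-edge rule with accuracy at least $\rho_{l-1}$.*
4. *Either $\kappa=0$, or $(l-2)!$ divides $\kappa$ and $|\kappa|\,(l^2-5l+2)\leq4\gamma-4$.*

*Proof.* **(1) ⇒ (2).** We build a cover of $M$ whose nerve lies in $\Sigma_l$, and then count the zeros of one section.

*The cover.* The hull has at least three vertices, so the mean of the $v_i$ is an interior point. Subtracting the mean, we may assume that $0$ is always interior.

For a vertex $\pi$ of $\Sigma_l$, let $O_\pi\subset M$ be the open set where the $v_j$ with $j$ in $\pi$ are nonzero and have distinct directions, in the counterclockwise order $\pi$. Different orders of the same labels give disjoint sets. Define also the closed sets
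$$F_k=\{x:\ v_k(x)\in[0,v_j(x)]\text{ for some }j\neq k\}.$$
A point that lies in no $O_\sigma$ lies in some $F_k$.

On $F_k$, the hull is spanned by the $l-1$ vectors other than $v_k$. These must then be distinct vertices, so they are nonzero and have distinct directions. Hence the disjoint open sets $O_\tau$ with $\tau$ omitting $k$ cover $F_k$, and each piece $F_\tau=F_k\cap O_\tau$ is closed.

Suppose that $x\in F_k\cap F_j$ with $j\neq k$. Since $x\in F_j$, the vector $v_k$ is a vertex. Since $x\in F_k$, it lies in some $[0,v_i]$ with $i\neq k$, so $v_k=v_i$. The vectors with labels other than $j$ are distinct, which forces $i=j$. Thus $v_k=v_j$ at $x$. In particular $x$ lies in no third set $F_i$, on which $v_j$ and $v_k$ would be distinct. It follows that no three of the sets $F_\tau$ meet, and that two distinct ones meet only if they have the form $F_\tau$ and $F_{\tau^j}$.

By compactness, there are open sets $U_\tau$ with $F_\tau\subset U_\tau\subset O_\tau$ that have these same two properties. Put $U_\sigma=O_\sigma$. The sets $U_\pi$ cover $M$.

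*The map.* The indices of the sets containing a given point span a simplex of $\Sigma_l$. Indeed, they include at most one $\sigma$ and at most two shorter orders, and two shorter orders have the form $\tau,\tau^j$, which is an edge. If $\sigma$ occurs, the shorter orders are deletions of $\sigma$. If $\sigma$, $\tau=\sigma\setminus k$ and $\tau^j=\sigma\setminus j$ all occur, then $j$ and $k$ occupy the same gap among the other $l-2\geq2$ labels. They are then adjacent in $\sigma$, and the three indices span a triangle.

A partition of unity subordinate to the cover, read as barycentric coordinates, therefore defines a map $\Psi:M\to\Sigma_l$.

*The degree.* If $v_1(x)=0$, then $x$ lies in no $O_\pi$ for which $\pi$ contains the label $1$. So $\Psi(x)$ is one of the $(l-2)!$ vertices $\tau$ that omit $1$. Fix such a $\tau$. Let $K=\Psi^{-1}(\tau)$, and let $N\subset O_\tau$ be the preimage of the open star of $\tau$. It suffices to show that the total index of $v_1$ around $K$ is $\deg\Psi$.

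Trivialize $E$ over $N$ by $v_2/|v_2|$, and use the standard chart at $\tau$ with $\omega_2=1$. For $x\in N$, let $H_x$ be the homeomorphism of the circle that sends the direction of $v_j(x)$ to $\omega_j$ for $j\geq2$ and is linear in the angle in between. It depends continuously on $x$ and fixes $1$. Linear interpolation of angles in $[0,2\pi]$ joins it to the identity. On $N\setminus K$, the map $v_1/|v_1|$ is therefore homotopic to
$$\psi(x)=H_x\big(v_1(x)/|v_1(x)|\big).$$
We compare $\psi$ with $\phi=\Psi/|\Psi|$, computed in the chart. There are two cases for $x\in N\setminus K$.

- If $x$ lies in some $O_\sigma$, then $\psi(x)\in I_\sigma$. Also, $\Psi(x)$ lies in a triangle containing $\tau$ and $\sigma$, so $\phi(x)\in I_\sigma$.
- Otherwise $x$ lies in exactly one $U_{\tau^j}$, and $\phi(x)=\omega_j$. Since $x\in O_\tau\cap O_{\tau^j}$, the directions of $v_1$ and $v_j$ lie in the same gap among the other $l-2$ directions. So $\psi(x)$ lies in one of the two arcs adjacent to $\omega_j$.

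In both cases the angle between $\psi(x)$ and $\phi(x)$ is at most $2\pi/(l-1)<\pi$. The two maps are therefore homotopic on $N\setminus K$.

Take a compact subsurface of $N$ with $K$ in its interior. Along its boundary, the total winding number of $v_1/|v_1|$ is the index of $v_1$ around $K$, and that of $\phi$ is $\deg\Psi$. The two are equal. Summing over $\tau$ gives $\kappa=(l-2)!\deg\Psi$.

**(2) ⇒ (3).** Let $Z=\{y\in B^l:\ \mathrm{Conv}\,y\supset\rho_{l-1}B\}$. The circle acts freely on $Z$. The line bundle $L=(Z\times\mathbb C)/\mathbb S^1$ over $Z/\mathbb S^1$ has sections $s_i([y])=[y,y_i]$. They have length at most $1$, and their hull contains the disc of radius $\rho_{l-1}$. We construct a map $\Phi:\Sigma_l\to Z/\mathbb S^1$.

Let $\tau$ omit $k$, and let $\Delta_\tau$ be the set where the barycentric coordinate of $\tau$ is at least $\frac12$. Twice the standard chart identifies $\Delta_\tau$ with the unit disc. At the point with coordinate $\zeta$, let $\Phi$ be the class of the tuple
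$$y_k=\zeta,\qquad y_j=\omega_j\quad(j\neq k).$$
Two such discs meet only at the midpoint of an edge $[\tau,\tau^j]$. There both definitions give the same labelled regular $(l-1)$-gon, up to rotation, with $y_k=y_j$.

The rest of $\Sigma_l$ consists of one open disc around each vertex $\sigma$, bounded by arcs of the $l$ circles $\partial\Delta_{\sigma\setminus k}$. On this boundary, all $y_i$ lie on the unit circle, weakly in the order $\sigma$, with gaps in $[0,2\pi/(l-1)]$. Up to rotation, such tuples are parametrized by a convex set of gap vectors, and they belong to $Z$ by (F1). So $\Phi$ extends over each remaining disc.

The section $\Phi^*s_1$ vanishes exactly at the $(l-2)!$ vertices that omit $1$. Near each of them it is given by the coordinate $\zeta$, so its index is $1$. Hence $\Psi^*\Phi^*L$ has Euler number $(l-2)!\deg\Psi=\kappa$ and is isometrically isomorphic to $E$. The pulled back sections form the required rule.

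**(3) ⇒ (1).** For $l\geq5$ this follows from (F2). For $l=4$, a polygon with interior has at least three vertices.

**(2) ⇔ (4).** If $\kappa=0$, take $\Psi$ constant. Let $\kappa\neq0$. For $l=4$, the surface $\Sigma_4$ is a sphere, so it receives maps of every degree, and both conditions say that $\kappa$ is even.

For $l\geq5$ we have $\chi(\Sigma_l)<0$. By Lemma 3.7, condition (4) says that $d=\kappa/(l-2)!$ is an integer with $\chi(M)\leq|d|\,\chi(\Sigma_l)$. This is necessary for (2) by Kneser's inequality. If it holds, collapsing handles maps $M$ with degree one onto a connected $|d|$-sheeted cover of $\Sigma_l$. Compose with the covering map, and with an orientation reversing homeomorphism if $d<0$. $\square$

**Corollary 3.9.** *Let $l\geq5$. For any $l$ continuous tangent vector fields on $\mathbb S^2$, there is a point where their convex hull has at most $l-2$ vertices. On a closed oriented surface of genus $\gamma$, the same statement fails exactly when $\gamma=1$, or when $l=5$ and $\gamma\equiv1\pmod3$.*

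*Proof.* Put $\kappa=2-2\gamma$ in condition (4). It fails for $\gamma=0$, since $l^2-5l+2>0$, and it holds for $\gamma=1$. For $\gamma\geq2$, the inequality reads $l^2-5l+2\leq2$, which means $l=5$. The divisibility condition then reads $6\mid2\gamma-2$. $\square$

The first exception after the torus is $\Sigma_5$ itself, which has genus $4$. If its triangles are made equilateral, relabelling gives a faithful conformal action of the symmetric group $S_5$. By Wiman's uniqueness theorem [12, Prop. 2.13], this Riemann surface is Bring's curve.

### The cost of continuity

**Theorem 3.10.** *Let $l\geq5$ and $m\geq3$. Consider the $l$-edge normal rules $P$ for which $Q_P$ is continuous on grasps with $m$ contacts.*

*(a) Their largest accuracy is $\cos\frac{\pi}{l-1}$.*

*(b) The largest accuracy among the inscribed ones is $\cos\frac{\pi}{l-2}$, and so is the largest accuracy among the labelled ones. A single rule attains both.*

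*In each case, an optimal rule can be chosen so that $Q_P=Q_l^-$, with the frames of [2], whenever no contact normal lies in a prescribed, arbitrarily small cap about the south pole.*

*Proof.* By Proposition 3.2, these are exactly the continuous rules. The upper bounds follow from (F2), combined with Lemma 3.3(a), Lemma 3.3(b) and Corollary 3.9 respectively. They are attained by Lemmas 3.5 and 3.6. Both constructions apply Lemma 3.4 to the regular $l$-gon. We may take the cap as the disc and use the frame of [2], which is continuous away from the south pole. $\square$

The same lemmas, together with Theorem 3.8, give the answer for objects of any genus.

**Theorem 3.11.** *Let $l\geq5$. The largest accuracies of continuous $l$-edge surface rules on a closed connected smooth surface of genus $\gamma$ in $\mathbb R^3$ are as follows.*

| | all | inscribed | labelled |
|---|---|---|---|
| $\gamma=1$ | $\rho_l$ | $\rho_l$ | $\rho_l$ |
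| $l=5$ and $\gamma=4,7,10,\dots$ | $\rho_{l-1}$ | $\rho_{l-2}$ | $\rho_{l-1}$ |
| all other cases | $\rho_{l-1}$ | $\rho_{l-2}$ | $\rho_{l-2}$ |

*Proof.* The torus has a global frame, and regular $l$-gons are optimal by (F2). Otherwise $\kappa\neq0$, and the first two columns follow from (F2) and Lemmas 3.3, 3.5 and 3.6. In the second row, Theorem 3.8 provides a labelled rule that attains the bound in the first column. In the third row, Corollary 3.9 and (F2) bound labelled rules by $\rho_{l-2}$, and Lemma 3.6 attains this bound. $\square$

The small cases follow as well when $\gamma\neq1$. For $l=3$ there is no continuous rule. For $l=4$ there is no continuous inscribed rule, and the optimum $\rho_3=\frac12$ is attained by a labelled rule.

## IV. EXAMPLES

### An explicit optimal rule

The proof of Lemma 3.5 gives a short algorithm. Write $n=(\sin\varepsilon\cos\theta,\ \sin\varepsilon\sin\theta,\ -\cos\varepsilon)$ with $\varepsilon\in[0,\pi]$, and define the unit tangent vectors
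$$t(\beta)=\cos(\beta-\theta)\,(\cos\varepsilon\cos\theta,\ \cos\varepsilon\sin\theta,\ \sin\varepsilon)+\sin(\beta-\theta)\,(-\sin\theta,\ \cos\theta,\ 0).$$

**Algorithm 1** Generators of a continuous normal rule with accuracy $\cos\frac{\pi}{l-1}$.

```
Require: l ≥ 4, cap radius ε0 in (0, π), normal n with coordinates (ε, θ)
  φ ← 2lθ mod 2π
  s ← min(2, 2ε/ε0)
  if s ≤ 1 then
      return s·t(φ) and t(2πj/(l−1)) for j = 1, …, l−1
  else
      (α_1, …, α_l) ← sort(φ, 2π/(l−1), 4π/(l−1), …, 2π)
      return t((2−s)·α_j + (s−1)·(φ+2πj)/l) for j = 1, …, l
  end if
```

The cone is generated by the forces $n+\mu v$, where $v$ runs over the output. The two branches give the same polygon at $s=1$. Because (2) is a family of loops, the polygon does not jump when $\varphi$ wraps around.

At the south pole, $s=0$ and $t(\beta)=(\cos\beta,\sin\beta,0)$, so the output does not depend on $\theta$. Outside the cap, the output is the regular polygon with vertices $t(2\theta+2\pi j/l)$. At the north pole these vectors have azimuth $\pi-2\pi j/l$, which again does not depend on $\theta$. The rule is therefore continuous on all of $\mathbb S^2$. The sort is a single insertion, so the cost is $O(l)$.

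### Retained friction

For even $l$, an obvious labelled rule uses two regular $(l/2)$-gons in two different frames, and shrinks each to the origin near the pole where its frame is undefined. Its accuracy is $\rho_{l/2}$. The table compares it with the optimal values.

| $l$ | regular (discontinuous) | best continuous | best labelled or inscribed | two frames |
|---|---|---|---|---|
| 6 | 0.866 | 0.809 | 0.707 | 0.500 |
| 8 | 0.924 | 0.901 | 0.866 | 0.707 |
| 20 | 0.988 | 0.986 | 0.985 | 0.951 |

Smooth generators come arbitrarily close to the labelled optimum, by uniform approximation and rescaling. The labelled optimum also governs cones described by $l$ continuously varying linear inequalities. Indeed, by polarity, $\{y:\langle y,a_i\rangle\leq1\text{ for all }i\}$ lies between $\rho B$ and $B$ exactly when $\mathrm{Conv}\{\rho a_1,\dots,\rho a_l\}$ does.

## V. CONCLUSION

For $l\geq5$ and cones determined by the contact normal, the discontinuity found in [2] can be removed at the cost of exactly one edge. The cost is exactly two edges if the cones must be inscribed or their generators must be continuous. For continuous generators, the obstruction comes from the surface $\Sigma_l$, which also explains why five edges behave differently on objects of genus $4,7,10,\dots$

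We have not measured the effect of these rules on grasp synthesis. Our optimal labelled rule is given by a homotopy, and a closed formula with a small Lipschitz constant would be useful in practice. It is also natural to ask how many of $l$ vector fields on an even-dimensional sphere of dimension at least four must fail to be vertices at a common point.

## REFERENCES

[1] C. Ferrari and J. Canny, "Planning optimal grasps," in *IEEE ICRA*, 1992, pp. 2290–2295.

[2] F. T. Pokorny and D. Kragic, "Classical grasp quality evaluation: New algorithms and theory," in *IEEE/RSJ IROS*, 2013.

[3] A. H. Li, P. Culbertson, J. W. Burdick, and A. D. Ames, "FRoGGeR: Fast robust grasp generation via the min-weight metric," in *IEEE/RSJ IROS*, 2023.

[4] C. Enwerem, J. S. Baras, and C. Belta, "Grasp execution without a planner: Configuration-space grasp distance fields with certified safety & guaranteed quality," arXiv:2608.00600, 2026.

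[5] N. Ray, B. Vallet, W. C. Li, and B. Lévy, "N-symmetry direction field design," *ACM Trans. Graphics*, vol. 27, no. 2, 2008.

[6] M. C. Crabb, "A Poincaré–Hopf theorem for n-valued vector fields," arXiv:2502.19945, 2025.

[7] C. Tuffley, "Finite subset spaces of $S^1$," *Algebraic & Geometric Topology*, vol. 2, pp. 1119–1145, 2002.

[8] N. Mnëv and G. Sharygin, "On local combinatorial formulas for Chern classes of a triangulated circle bundle," *J. Math. Sci.*, vol. 224, 2017.

[9] G. Panina, T. Shamazov, and M. Turevskii, "Quasisections of circle bundles and Euler class," arXiv:2410.22453, 2024.

[10] J. Milnor, "On the existence of a connection with curvature zero," *Comment. Math. Helv.*, vol. 32, pp. 215–223, 1958.

[11] H. Kneser, "Die kleinste Bedeckungszahl innerhalb einer Klasse von Flächenabbildungen," *Math. Ann.*, vol. 103, pp. 347–358, 1930.

[12] H. W. Braden and L. Disney-Hogg, "Bring's curve: Old and new," arXiv:2208.13692, 2022.
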